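\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\IZ}{\mathbb{I}_{\mathcal Z}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\poly}{\operatorname{poly}}

\title{The Limits of Decorrelating Equilibria in General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nash equilibrium is a coarse correlated equilibrium (CCE) in which the players' strategies share no information.
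Since a CCE is easy to compute, a recent proposal is to approach Nash equilibrium by minimizing the mutual information of a CCE.
We determine how far any efficient algorithm can push this objective.
In every two-player extensive-form game with $N$ nodes, an \emph{exact} CCE with mutual information at most $\log\log N+O(1)$ can be computed in polynomial time.
Earlier exact algorithms guarantee $O(\log N)$.
The bound is optimal up to a constant factor, assuming PCP for PPAD and that PPAD has no quasi-polynomial algorithm.
This holds even if only the correlation visible at the terminal nodes is counted.
For a small fixed error $\epsilon$, the answer is $\Theta(\log(1/\epsilon))$.
In $n\times n$ matrix games, we compute an exact CCE with mutual information $\log\log\log n+O(1)$.
With three players, nearly $\log N$ is necessary under a subexponential hardness assumption.
\end{abstract}

\section{Introduction}

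Computing a Nash equilibrium is PPAD-complete, already for two players~\citep{dgp,cdt}.
Once the players may correlate their strategies, the difficulty disappears.
Regret minimization approximates a coarse correlated equilibrium (CCE), and the ellipsoid method finds an exact one, even in extensive-form games~\citep{pr,hvs,fp}.
Some correlation is therefore the price of tractability.

Sychrovsk\'y et al.~\citep{source} turned this observation into a method.
They measure the correlation of a CCE by a Kullback--Leibler divergence over the terminal nodes, and they meta-learn a regret minimizer that makes it small.
For two players, a CCE with divergence $b$ has marginals within $O(\sqrt b)$ of being mutual best responses.
Hence one cannot expect to drive $b$ to zero in every game.
That argument concerns only small constants $b$.
On the other side, known exact algorithms guarantee only $b=O(\log N)$ in a game with $N$ nodes.

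This leaves a basic question open: \emph{what is the least correlation at which an equilibrium can be found efficiently?}
We show that in two-player extensive-form games it is $\Theta(\log\log N)$.

\subsection{Related Work}

Most complexity results measure correlation by \emph{sparsity}, the number $T$ of product distributions in a mixture.
For two players, sparsity $T$ implies mutual information at most $\log T$.
The converse fails, so lower bounds on sparsity do not bound information.
Foster, Golowich and Kakade~\citep{fgk} proved hardness of sparse CCE in Markov games by repeating a hard game and decoding the play at some history.
This approach was carried to three-player extensive-form games by Anagnostides et al.~\citep{aksz} and Peng and Rubinstein~\citep{pengrub}.
The third player, a `kibitzer', removes the spurious equilibria that repetition creates.
We also repeat and decode, but our main reduction has no kibitzer.

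The closest work is by Chen, Daskalakis, Farina, Golowich and Platanos~\citep{chen}.
They prove hardness of sparse CCE in three-player normal-form games, and of sparse correlated equilibria with two players.
They also compute two-player $\epsilon$-CCEs of sparsity $O(1/\epsilon)$, including in extensive form, through a telescoping sequence of saddle-point problems.
Both of our algorithms use this saddle-point step, and the upper bound $\log(1/\epsilon)+O(1)$ follows from their result.
That bound diverges as $\epsilon\to0$.
Our algorithmic contribution is to cancel the error of the telescoping sum at almost no cost in information.
For this we use the `ellipsoid against hope' of Papadimitriou and Roughgarden~\citep{pr}.

Our two-player lower bound draws on Kalai and Lehrer~\citep{kl}, who showed that players who best respond to beliefs containing a `grain of truth' approach Nash play.
Hazan and Kakade~\citep{hk} used a link between forecasts and Nash equilibria to prove hardness of calibration.
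Finally, Li and Huang~\citep{lihuang} study the divergence of~\citep{source} as a certificate for the Nash gap, and show that it is not one for three players.

\subsection{Main Contribution}

Table~\ref{tab} lists our results.
The main one is the pair of matching bounds for two-player extensive-form games.
The upper bound applies to the entropy of a public signal given which the players act independently.
The lower bound applies to the terminal divergence of~\citep{source}.
Mutual information lies between the two, so all three measures have the same answer.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Games & Accuracy & Achievable & Necessary\\
\midrule
Two players, $N$ nodes & exact & $\log\log N+O(1)$ (Thm.~\ref{thm:efg}) & $\Omega(\log\log N)$ (Thm.~\ref{thm:lower})\\
Two players, $N$ nodes & fixed $\epsilon$ & $\log(1/\epsilon)+O(1)$ \citep{chen} & $\Omega(\log(1/\epsilon))$ (Thm.~\ref{thm:lower})\\
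Two players, $n\times n$ & exact & $\log\log\log n+O(1)$ (Thm.~\ref{thm:nfg}) & open\\
Three players, $N$ nodes & exact & $O(\log N)$ \citep{hvs,fp} & $\Omega\big(\frac{\log N}{\log\log N}\big)$ (Thm.~\ref{thm:three})\\
\bottomrule
\end{tabular}
\caption{Correlation of a CCE computed in polynomial time. The algorithms are unconditional. The lower bounds use the complexity assumptions stated in the theorems.}
\label{tab}
\end{table}

\section{Preliminaries}

We first fix notation for games.
We then define three measures of correlation, and state the problem from which we reduce.
Logarithms are natural unless a base is shown.

\subsection{Games}

A \textbf{game} $G$ is a finite extensive-form game with chance moves and perfect recall.
It is given as an explicit tree with $N\ge3$ nodes, rational data, and utilities in $[0,1]$.
Its encoding length is $|G|$.
A \textbf{joint strategy} $\delta$ is a distribution over profiles $(\rho_i)_i$ of pure strategies.
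The \textbf{regret} of player $i$ is
\[
r_i(\delta)=\max_{\rho_i'}\ \E_{\rho\sim\delta}\big[u_i(\rho_i',\rho_{-i})-u_i(\rho)\big]\in[-1,1].
\]
It is convex in $\delta$, and it can be negative.
We call $\delta$ an \textbf{$\epsilon$-CCE} if every regret is at most $\epsilon$, and an \textbf{exact CCE} if this holds with $\epsilon=0$.

For two players we use the sequence form~\citep{vs}.
Strategies are points of polytopes $\cX,\cY$, each with at most $N$ coordinates and an explicit linear description.
The expected utilities are $x^\top Ay$ and $x^\top By$.
A \textbf{mixture} $\sum_k w_k\,x_k\otimes y_k$ is the joint strategy that draws a public signal $k\sim w$ and then plays $x_k$ and $y_k$ independently.

\subsection{Measures of Correlation}

The \textbf{total correlation} $\I(\delta)$ is the divergence of $\delta$ from the product of its marginals.
For two players it is the mutual information between $\rho_1$ and $\rho_2$.
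Let $d$ be the law of the terminal node under $\delta$, and let $\mu$ be its law under the product of the marginals.
The \textbf{terminal divergence} is
\[
\IZ(\delta)=\KL(d\,\|\,\mu).
\]
This is the extensive-form marginalizability of~\citep{source}.
By data processing, every two-player mixture satisfies
\begin{equation}\label{eq:order}
\IZ(\delta)\le\I(\delta)\le H(w),
\end{equation}
where $H$ is Shannon entropy.
We also use two standard facts.
For two players, $\I(\sum_kw_k\delta_k)\le H(w)+\sum_kw_k\I(\delta_k)$.
For any distributions $d,\mu$ and function $f$,
\begin{equation}\label{eq:dv}
\E_d f\le \KL(d\,\|\,\mu)+\log\E_\mu\exp(f).
\end{equation}

\subsection{Weak Nash Equilibria}

A \textbf{polymatrix game} is played by the vertices of a bipartite graph $(V_1\cup V_2,E)$ with degrees between $1$ and $3$.
Write $V=V_1\cup V_2$, and let $\Gamma(v)$ be the set of neighbors of $v$.
Each vertex chooses a bit.
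From each incident edge it receives a payoff in $[0,1]$ that depends on the two bits on that edge.

Suppose each neighbor $v'$ of $v$ plays $1$ with probability $p(v')$.
We write $\br_v(p)$ for the best bit of $v$, with ties broken toward $0$.
We write $\reg_v(a;p)\in[0,3]$ for the loss from playing $a$ instead.
A profile $\pi\in[0,1]^V$ is a \textbf{$\gamma$-weak Nash equilibrium} if $\E_{a\sim\pi(v)}\reg_v(a;\pi)\le\gamma$ for all but a $\gamma$ fraction of the vertices.

\begin{assumption}[PCP for PPAD]\label{pcp}
For some rational constant $\gamma\in(0,1)$, finding a $\gamma$-weak Nash equilibrium is PPAD-hard.
\end{assumption}

This is the conjecture of Babichenko, Papadimitriou and Rubinstein~\citep{bpr}, in the form of~\citep[Conjecture~1.10]{rub}.
A proof of the conjecture has been announced~\citep{openai}.
We keep it as a hypothesis.

\section{Algorithms}

\subsection{Extensive-Form Games}

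Fix a weight $\lambda\in[0,1]$ between the two players.
Given $x_t\in\cX$, let $(x_{t+1},y_t)$ be a saddle point of the zero-sum game
\begin{equation}\label{eq:step}
\min_{x\in\cX}\max_{y\in\cY}L_t(x,y),\qquad
L_t(x,y)=\lambda\,(x_t-x)^\top Ay+(1-\lambda)\,x_t^\top By .
\end{equation}
As in~\citep{chen}, the weighted regrets of the profiles $(x_t,y_t)$ telescope.
We average these profiles with geometric weights of rate $\alpha$, which costs about $\log(1/\alpha)$ in entropy.

With these weights, the error of the telescoping sum has a useful meaning.
Let $\bar x$ be the average of the $x_t$, and let $y^*$ be a best response to $\bar x$.
The error is proportional to $\alpha(\bar x-x_0)^\top Ay^*$.
So whenever the error is positive, the profile $(\bar x,y^*)$ has \emph{negative} regret against the deviation $x_0$, and that regret is larger in magnitude by a factor of about $1/\alpha$.

By varying $x_0$, we collect $O(N)$ such profiles that together cover every deviation.
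Selecting one of them costs about $\log N$ in entropy, but we need them only with probability $\alpha$.
The total is about $\log(1/\alpha)+\alpha\log N$, which is smallest at $\alpha=1/\log N$.

\begin{theorem}\label{thm:efg}
There is a deterministic polynomial-time algorithm that, given a two-player game with $N$ nodes, outputs an exact CCE $\delta=\sum_kw_k\,x_k\otimes y_k$ with
\[
\IZ(\delta)\le\I(\delta)\le H(w)\le\log\log N+O(1).
\]
The additive constant is absolute. In particular, it does not depend on the precision of the payoffs.
\end{theorem}

The proof is in Appendix~\ref{app:efg}.

\subsection{Normal-Form Games}

In a matrix game the correcting profiles can be made cheaper.
We show that a single sequence~\eqref{eq:step} can handle all deviations in an $\ell_1$ ball of radius about $1/\log n$.
Multiplicative weights then covers every deviation after $O(\log^3n)$ rounds.
This removes one more logarithm from the mutual information.

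\begin{theorem}\label{thm:nfg}
There is a deterministic polynomial-time algorithm that, given an $n\times n$ bimatrix game with $n\ge16$, outputs an exact CCE $\delta$ with $\I(\delta)\le\log\log\log n+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:nfg}.

\section{Lower Bounds}

Our reductions read only the players' marginal strategies.
They apply to every output format from which these marginals, in sequence form, can be computed in polynomial time.

\subsection{Two-Player Games}\label{sec:game}

Fix a polymatrix game with $|E|\ge2$ and an integer $S\ge2$.
Put $K=2^S-1$ and $Q=4K$, and let $\cQ=\{1/Q,\dots,(Q-1)/Q\}$.
The \textbf{forecasting game} $G_S$ has two phases.

\paragraph{Commitment.}
For $\ell=1,\dots,S$, chance draws a uniform edge $e^\ell=(v_1^\ell,v_2^\ell)$, independently of the past.
Player $i$ observes $e^1,\dots,e^{\ell-1}$ and its own endpoint $v_i^\ell$.
It then privately writes a table that assigns to each string $b\in\{0,1\}^{\ell-1}$ a forecast $p_i(b)\in\cQ^{\Gamma(v_i^\ell)}$.
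The forecast determines the bit
\[
s_i(b)=\br_{v_i^\ell}(p_i(b)).
\]
The $K$ bits obtained in all stages form the \textbf{policy} $s_i$.
Neither player observes any move of the other in this phase.

Running the policies against each other defines bits $a_i^\ell=s_i(a_{-i}^1,\dots,a_{-i}^{\ell-1})$.
We write $p_i^\ell=p_i(a_{-i}^1,\dots,a_{-i}^{\ell-1})$ for the forecast used in round $\ell$.
The \textbf{history} before that round is $h^\ell=(e^k,a_1^k,a_2^k)_{k<\ell}$.

\paragraph{Scoring.}
Player $i$ learns $e=(e^1,\dots,e^S)$ and is shown all $K$ bits of $s_{-i}$, one at a time.
The bits $a_{-i}^1,\dots,a_{-i}^S$ come first.
The player's probability for the event $a_{-i}^\ell=1$ is the number $p_i^\ell(v_{-i}^\ell)$ that it has already written.
The other $K-S$ bits follow in lexicographic order of their positions.
Before each of them, the player privately announces a probability in $\cQ$ that the bit is $1$.

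Let $m_i$ be the product of the $K$ probabilities that player $i$ gave to the realized bits.
Its score is an integer within distance $1$ of $\log m_i$.
Scores lie in an interval of length $K\log Q+2\le4^S$.
Utilities are the scores, shifted and divided by $4^S$.

\medskip
The bits that were never played are essential.
If only the realized path were scored, a player could profit by steering play toward histories where the opponent is predictable.
Here each player is scored on the whole opposing policy, which it cannot influence.
Its own moves affect only the \emph{order} in which that policy is revealed, and by the chain rule the order does not affect the likelihood assigned by a truthful forecaster.
In a CCE with little correlation, the forecasts must therefore be nearly truthful in most rounds.
Since the bits are best responses to the forecasts, play at some history is a weak Nash equilibrium.

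\begin{theorem}\label{thm:lower}
Let $\kappa=\gamma^3/1500$.
From any $4^{-S}$-CCE $\delta$ of $G_S$ with $\IZ(\delta)<\kappa S-1$, a $\gamma$-weak Nash equilibrium of the polymatrix game can be computed in polynomial time.
Under Assumption~\ref{pcp}, the following hold for two-player games with $c=\kappa/2$.
\begin{enumerate}
\item[(a)] For every sufficiently small fixed $\epsilon>0$, it is PPAD-hard to find an $\epsilon$-CCE with $\IZ\le c\log(1/\epsilon)$.
\item[(b)] Suppose a polynomial-time algorithm finds a $(\log N)^{-2}$-CCE with $\IZ\le c\log\log N$ whenever $N$ is large enough. Then every problem in PPAD can be solved in time $n^{O(\log\log n)}$ on inputs of length $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
Part (b) covers exact CCEs, so it matches Theorem~\ref{thm:efg}.
Part (a) applies to the empirical play of every polynomial-time learning procedure.
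In the worst case, pushing the average regret down to $\epsilon$ forces the terminal divergence \emph{up} to $\Omega(\log(1/\epsilon))$.

\subsection{Three-Player Games}

With a third player, the kibitzer idea of~\citep{fgk,pengrub} replaces the tables.
The game is then exponentially smaller, and the same analysis gives a nearly logarithmic bound on total correlation.

\begin{theorem}\label{thm:three}
Under Assumption~\ref{pcp}, suppose a polynomial-time algorithm finds an exact CCE with $\I=o(\log N/\log\log N)$ in three-player games.
Then every problem in PPAD can be solved in time $\exp(O(n^a))$, for every $a>0$.
\end{theorem}

The proof is in Appendix~\ref{app:three}.

\section{Conclusion}

We determined, up to a constant factor and under standard assumptions, how much correlation an efficiently computable equilibrium of a two-player extensive-form game needs.
A public signal of entropy $\log\log N+O(1)$ always suffices for an exact CCE.
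No efficient method can guarantee a smaller order, even for the correlation visible in the outcome of play.
A third player raises the necessary total correlation exponentially.

\paragraph{Future Work.}
We do not know whether a constant amount of mutual information suffices in explicit matrix games.
Theorem~\ref{thm:lower} does not settle this, because the normal form of $G_S$ is too large.
The leading constant in the $\log\log N$ bound is also open.
Finally, our algorithms are centralized, and it would be useful to reach the same bounds by uncoupled dynamics.

\appendix

\section{Proof of Theorem~\ref{thm:efg}}\label{app:efg}

Lemma~\ref{lem:chain} analyzes one geometric average.
Lemma~\ref{lem:balance} cancels its error up to any prescribed precision.
A final linear program makes the result exact.
We call a strategy \textbf{short} if its encoding length is bounded by a fixed polynomial in $|G|$, whatever the other parameters are.

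\subsection{A Geometric Average}

\begin{lemma}\label{lem:chain}
Let $\lambda\in[0,1]$, $x_0\in\cX$, $\alpha\in(0,1/2]$ and $\eta\in(0,1)$ be rational.
In time polynomial in their encoding lengths, $|G|$ and $1/\alpha$, one can compute a mixture $\delta=\sum_tw_t\,x_t\otimes y_t$ and a pure best response $y^*$ to $\bar x=\sum_tw_tx_t$ such that every $y_t$ is short, $H(w)\le\log(1/\alpha)+1$, and
\begin{equation}\label{eq:chain}
(1-\alpha)\big[\lambda r_1(\delta)+(1-\lambda)r_2(\delta)\big]+\alpha\lambda\,(x_0-\bar x)^\top Ay^*\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $(1-\alpha)^J\le\eta$, and apply~\eqref{eq:step} for $t=0,\dots,J$.
Set $w_t=\alpha(1-\alpha)^t$ for $t<J$, and $w_J=(1-\alpha)^J$.
This is the law of a function of a geometric variable, so $H(w)\le\log(1/\alpha)+1$.

The saddle-point property gives $L_t(x_{t+1},y)\le L_t(x,y_t)$ for all $x$ and $y$.
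Rearranging,
\begin{equation}\label{eq:tele}
\lambda(x-x_t)^\top Ay_t+(1-\lambda)\,x_t^\top B(y-y_t)\le\lambda(x_{t+1}-x_t)^\top Ay .
\end{equation}
For $t<J$ we have $\sum_{k>t}w_k=(1-\alpha)^{t+1}$. Hence
\[
\bar x-x_0=\sum_{t<J}(1-\alpha)^{t+1}(x_{t+1}-x_t)=\frac{1-\alpha}{\alpha}\sum_{t<J}w_t(x_{t+1}-x_t).
\]
In~\eqref{eq:tele}, take $y=y^*$ and let $x$ be a best response to $\sum_tw_ty_t$.
Averaging over $t\le J$ gives
\[
\lambda r_1(\delta)+(1-\lambda)r_2(\delta)\le\frac{\alpha\lambda}{1-\alpha}(\bar x-x_0)^\top Ay^*+w_J ,
\]
which implies~\eqref{eq:chain}.

It remains to bound the encoding lengths.
Write $\cX=\{x\ge0:Fx=f\}$, where $F$ has full row rank.
By duality, a maximin strategy $y_t$ is obtained by maximizing a linear function over the pointed polyhedron
\[
\{(y,q):y\in\cY,\ F^\top q\ge Ay\}.
\]
This polyhedron depends only on $G$, so choosing a vertex makes $y_t$ short.
A minimax strategy $x_{t+1}$ is part of a basic solution of a linear program whose matrix depends only on $G$ and $\lambda$, and whose right-hand side is affine in $x_t$.
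The common denominator of the coordinates therefore gains polynomially many bits per step.
All coordinates lie in $[0,1]$.
\end{proof}

\subsection{Cancelling the Error}

\begin{lemma}\label{lem:balance}
For $\eta=2^{-j}$ with $j\ge1$, one can compute in time $\poly(|G|,j)$ a $3\eta$-CCE $\sum_kw_k\,x_k\otimes y_k$ in which every $y_k$ is short and $H(w)\le\log\log N+O(1)$.
\end{lemma}

\begin{proof}
Let $\alpha=1/\lceil\log_2(N+2)\rceil$, and consider the polytope
\[
P=\{(\lambda,\lambda x):\lambda\in[0,1],\ x\in\cX\}.
\]
At a query point $(\lambda_k,\xi_k)\in P$, apply Lemma~\ref{lem:chain} with $\lambda=\lambda_k$ and $x_0=\xi_k/\lambda_k$.
If $\lambda_k=0$, take any pure $x_0$.
Denote the output by $\delta_k,\bar x_k,y_k^*$, and define the affine function
\[
\phi_k(\lambda,\xi)=(1-\alpha)\big[\lambda r_1(\delta_k)+(1-\lambda)r_2(\delta_k)\big]+\alpha\,(\xi-\lambda\bar x_k)^\top Ay_k^* .
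\]
Then $|\phi_k|\le1$ on $P$, and $\phi_k\le\eta$ at the query point by~\eqref{eq:chain}.

Run the central-cut ellipsoid method in the affine hull of $P$.
At a center outside $P$, cut with a violated constraint of $P$.
At a center in $P$, cut with $\phi_k\ge2\eta$; if $\phi_k$ is constant on $P$, stop.
After $\poly(|G|,j)$ queries of polynomial length, the points of $P$ that satisfy all cuts lie in a set of volume less than $(\eta/2)^{\dim P}\operatorname{vol}(P)$~\citep[Section~3.2]{gls}.

Suppose some $z\in P$ had $\phi_k(z)>3\eta$ for all $k$.
Then all of $z+\frac\eta2(P-z)$ would satisfy every cut, contradicting the volume bound.
So $\max_P\min_k\phi_k\le3\eta$.
By the minimax theorem, linear programming finds convex weights $c_k$ with $\sum_kc_k\phi_k\le3\eta$ on $P$.

Let $\sigma=\sum_kc_k\,\bar x_k\otimes y_k^*$.
Evaluating at the points $(1,x)$ and at $(0,0)$ gives
\begin{equation}\label{eq:balance}
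(1-\alpha)\sum_kc_kr_1(\delta_k)+\alpha\,r_1(\sigma)\le3\eta,
\qquad
(1-\alpha)\sum_kc_kr_2(\delta_k)\le3\eta .
\end{equation}
We now apply Carath\'eodory's theorem separately to the two parts.
The point $\sum_kc_k(r_1(\delta_k),r_2(\delta_k))$ lies in the plane, so it is a convex combination of three of the regret vectors.
Let $\delta'$ be the same combination of the corresponding $\delta_k$.
By convexity, $r_i(\delta')\le\sum_kc_kr_i(\delta_k)$.

The regret $r_1(\sigma)$ depends only on the average of the vectors $(y_k^*,\bar x_k^\top Ay_k^*)$, which have at most $N+1$ coordinates.
So some mixture $\sigma'$ of at most $N+2$ of the products $\bar x_k\otimes y_k^*$ has $r_1(\sigma')=r_1(\sigma)$.
Player~2 best responds in each of these products, so $r_2(\sigma')\le0$.

By~\eqref{eq:balance}, $(1-\alpha)\delta'+\alpha\sigma'$ is a $3\eta$-CCE.
The entropy of its weights is at most
\[
\log2+\log3+\log(1/\alpha)+1+\alpha\log(N+2)=\log\log N+O(1).\qedhere
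\]
\end{proof}

\subsection{Rounding to an Exact Equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:efg}]
Apply Lemma~\ref{lem:balance} with $\eta$ to be fixed below, and discard terms of weight zero.

We first bound the number of terms.
Let $\ell_k=\lceil\log_2(1/w_k)\rceil$.
Consider the probability vectors $w'$ under which $(x_k,y_k,x_k^\top Ay_k,x_k^\top By_k)$ has the same average as under $w$.
Choose a basic one that minimizes $\sum_kw_k'\ell_k$.
It has at most $M=2N+3$ nonzero entries, and it gives the same regrets as $w$.
Since $\sum_k2^{-\ell_k}\le1$,
\[
H(w')\le(\log2)\sum_kw_k'\ell_k\le(\log2)\sum_kw_k\ell_k\le H(w)+\log2 .
\]

Keep the strategies $y_k$ in the support of $w'$.
Minimize $\max\{r_1,r_2\}$ over all mixtures $\sum_k\omega_k\,x_k'\otimes y_k$ with $x_k'\in\cX$ and $\omega_k\ge\lfloor M^2w_k'\rfloor/M^2$.
In the variables $(\omega_k,\omega_kx_k')\in P$, the marginals and the utilities are linear.
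After dualizing the two best-response problems, this is a linear program.

Its value is at most $3\eta$, because the current mixture is feasible.
Its encoding length is bounded by a polynomial in $|G|$ that does not depend on $\eta$, because there are at most $M$ strategies $y_k$ and all are short.
Hence, for a fixed polynomial $q$, its value is either nonpositive or at least $2^{-q(|G|)}$.
Taking $\eta=2^{-q(|G|)-2}$ forces the first case, so an optimal solution is an exact CCE.

Finally, $\omega$ and $w'$ are within total variation distance $1/M$.
Fano's inequality gives $H(\omega)\le H(w')+\log2+(\log M)/M$.
Together with~\eqref{eq:order}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:nfg}}\label{app:nfg}

We first make one weighted sum of the regrets nonpositive, and then balance the two players.
Here $\cX=\cY$ is the simplex on $n$ actions.
Until the last subsection, fix $\lambda\in[0,1]$ and write $A,B$ for $\lambda A,(1-\lambda)B$.
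For a pair of deviations $z=(x',y')$, define the \textbf{slack}
\[
g_z(x,y)=(x-x')^\top Ay+x^\top B(y-y').
\]
Extend $g_z$ linearly to joint strategies, and put $g(\delta)=\min_zg_z(\delta)$.
In terms of the original game, $g=-\lambda r_1-(1-\lambda)r_2$.

Let $\theta=1/\lceil\log_2n\rceil$, and let $\cB(p)$ be the set of mixed strategies within $\ell_1$ distance $\theta$ of $p$.

\subsection{Handling a Ball of Deviations}

\begin{lemma}\label{lem:ball}
Suppose that, in a mixture $\delta$, all strategies of one player lie in a union of $k$ balls $\cB(p)$.
Then $\I(\delta)\le\log k+2$.
\end{lemma}

\begin{proof}
It suffices to treat one ball $\cB(p)$.
Let $Z$ be the public signal, and let $a$ be that player's action.
For each value of $Z$, couple $a$ with $a'\sim p$ so that they differ with probability at most $\theta$.
Then $a'$ is independent of $Z$, and Fano's inequality gives
\[
\I(\delta)\le I(a;Z)\le H(a\mid a')\le\log2+\theta\log n\le2.\qedhere
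\]
\end{proof}

Let $U$ be a union of one ball and finitely many points.
The \textbf{program for $U$} maximizes $g$ over the mixtures whose row strategies lie in $U$.
It is a linear program of polynomial size: for each pure column, use one vector in the cone over the ball and one weight per point.
By the minimax theorem, it has a \textbf{dual} $z$ such that $g_z(x,y)$ is at most the optimal value for all $x\in U$ and $y\in\cY$.

\begin{lemma}\label{lem:local}
Given mixed strategies $p,q$ and an integer $T\ge1$ in unary, one can compute in polynomial time a joint strategy $\delta$ and column strategies $y',y''$ with the following properties.
First, $\I(\delta)\le\log(T+1)+2$.
Second, if $\beta=-g(\delta)$ is positive, then every $z\in\cB(p)\times\cB(q)$ satisfies
\[
\max\big\{g_z(x,y):x\in\cX,\ y\in\cB(q)\cup\{y',y''\}\big\}\ge\beta T/6 .
\]
\end{lemma}

\begin{proof}
Let $(x_1,y')$ be a dual of the program for $\cB(p)$.
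Generate $(x_{t+1},y_t)$ for $t=1,\dots,T$ by~\eqref{eq:step}.
Let $\delta$ solve the program for $\cB(p)\cup\{x_1,\dots,x_T\}$, and let $(x'',y'')$ be a dual.
Lemma~\ref{lem:ball} gives the first property.

Suppose $\beta>0$. Both programs then have value at most $-\beta$.
Fix $z=(x_0,y_0)\in\cB(p)\times\cB(q)$, and let $R$ be the maximum in the statement.
Put
\[
a_t=(x_t-x_0)^\top Ay_0,\qquad f_t=(x_t-x_0)^\top Ay'',\qquad b_t=x_t^\top B(y''-y_0).
\]
Then $a_t=g_z(x_t,y_0)\le R$ and $f_t+b_t=g_z(x_t,y'')\le R$.

We start by bounding $a_1$ and $f_1$ from below.
The second dual, evaluated at $(x_0,y_0)$, gives $b_0\ge-g_z(x'',y_0)\ge-R$.
The first dual, evaluated at $(x_0,y)$, gives
\[
(x_1-x_0)^\top Ay\ge x_0^\top B(y-y_0)-g_z(x_0,y')\ge x_0^\top B(y-y_0)-R .
\]
Taking $y=y_0$ and $y=y''$ shows that $a_1\ge-R$ and $f_1\ge-2R$.

For $1\le t\le T$ and every $y$, the saddle-point property and the second dual give
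\[
L_t(x_{t+1},y)\le L_t(x'',y_t)=g_{(x'',y'')}(x_t,y_t)+x_t^\top By''\le x_t^\top By''-\beta .
\]
Equivalently, $(x_{t+1}-x_t)^\top Ay\ge\beta+x_t^\top B(y-y'')$.
With $y=y''$, this yields $f_t\ge(t-1)\beta-2R$.
With $y=y_0$, it yields
\[
a_{t+1}-a_t\ge\beta-b_t\ge\beta+f_t-R\ge t\beta-3R .
\]
Summing over $t$ gives $2R\ge a_{T+1}-a_1\ge\beta T(T+1)/2-3TR$.
Therefore $R\ge\beta T/6$.
\end{proof}

\subsection{Covering All Deviations}

\begin{lemma}\label{lem:global}
One can compute in polynomial time a joint strategy $\nu$ with $g(\nu)\ge0$ and $\I(\nu)\le\log\log\log n+O(1)$.
\end{lemma}

\begin{proof}
Let $J=65/\theta^3$ and $T=\lceil\log_2(3J)\rceil$, so that $T=O(\log\log n)$.
Start from uniform $p_1,q_1$.
In round $k=1,\dots,J$, apply Lemma~\ref{lem:local} to $(p_k,q_k)$, obtaining $\delta_k,\beta_k,y_k',y_k''$.
If $\beta_k\le0$, return $\delta_k$.

Otherwise, by the minimax theorem, a linear program finds a mixture $\sigma_k$ with column strategies in $\cB(q_k)\cup\{y_k',y_k''\}$ such that $g_z(\sigma_k)\ge\beta_kT/6$ for all $z\in\cB(p_k)\times\cB(q_k)$.
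Let
\[
D_k=\{z\in\cX\times\cY:g_z(\sigma_k)\le\beta_kT/12\}.
\]
If $D_k$ is empty, stop.
If not, its $\ell_1$ distance from $(p_k,q_k)$ is at least $\theta$.
Duality gives $v_k\in[-1,1]^{2n}$ with $\langle v_k,z-(p_k,q_k)\rangle\ge\theta$ on $D_k$.
Round the entries of $v_k$ to multiples of $\theta/8$, which leaves a margin of at least $\theta/2$.
Multiply each coordinate $j$ of $(p_k,q_k)$ by $1+\theta v_k(j)/8$, and normalize the two halves.
The rounding keeps all encoding lengths polynomial.

The sets $D_k$ have no common point.
This is clear if we stopped early.
Otherwise, for a common point $z$, the multiplicative weights bound~\citep{ahk} on each half gives
\[
\frac{\theta J}{2}\le\sum_k\langle v_k,z-(p_k,q_k)\rangle\le2\Big(\frac{8\log n}{\theta}+\frac{\theta J}{8}\Big).
\]
This implies $J\le64/\theta^3$, a contradiction.

Let $\beta=\min_k\beta_k$, attained by $\delta$.
Every $z$ has $g_z(\sigma_k)\ge\beta T/12$ for some $k$.
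So a linear program finds a convex combination $\sigma$ of the $\sigma_k$ with $g(\sigma)\ge\beta T/12$.
By Lemma~\ref{lem:ball}, $\I(\sigma)\le T+2$.
Set $\nu=(T\delta+12\sigma)/(T+12)$.
Concavity of $g$ gives $g(\nu)\ge0$, and
\[
\I(\nu)\le\log2+\log(T+1)+2+\frac{12(T+2)}{T+12}\le\log T+O(1).\qedhere
\]
\end{proof}

\subsection{Balancing the Players}

\begin{proof}[Proof of Theorem~\ref{thm:nfg}]
We search over $\lambda$, as in~\citep{chen}.
Let $\nu_\lambda$ be the output of Lemma~\ref{lem:global}.
If neither regret of $\nu_\lambda$ is positive, we are done.
Otherwise exactly one is positive: $r_1$ when $\lambda=0$, and $r_2$ when $\lambda=1$.
Bisection finds $\lambda,\lambda'$ with $|\lambda-\lambda'|\le\eta$ such that $r_1>r_2$ at $\nu_\lambda$ and $r_2>r_1$ at $\nu_{\lambda'}$.

Some convex combination of these two regret vectors has equal coordinates.
Both vectors satisfy $\lambda r_1+(1-\lambda)r_2\le2\eta$, so the common value is at most $2\eta$.
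The same combination of $\nu_\lambda$ and $\nu_{\lambda'}$ is thus a $2\eta$-CCE.
Mixing adds at most $\log2$ to the bound on $\I$.

Exact CCEs form a nonempty polytope with an explicit description of size $\poly(|G|)$.
By Hoffman's bound~\citep{hoffman}, every $2\eta$-CCE is within $\ell_1$ distance $2^{\poly(|G|)}\eta$ of it.
Choose $\eta=2^{-\poly(|G|)}$ so that this distance is at most $1/n^2$, and compute a nearest exact CCE by linear programming.
By Fano's inequality, the joint entropy and both marginal entropies change by $O(1)$.
So does $\I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We define a candidate solution at every history.
We then show that the players forecast well in any CCE, while good forecasts are exponentially unlikely under independent play if every candidate fails.
Inequality~\eqref{eq:dv} turns this contrast into a lower bound on $\IZ$.

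\subsection{The Candidate Solutions}

Let $\delta$ be a joint strategy of $G_S$ with marginals $\delta_1,\delta_2$.
Let $h=(e^k,a_1^k,a_2^k)_{k<\ell}$ be a history, where $\ell\le S$.
A pure strategy $\rho_i$ \textbf{agrees} with $h$ if, on the edges of $h$, its tables give $s_i(a_{-i}^1,\dots,a_{-i}^{k-1})=a_i^k$ for all $k<\ell$.
For $v\in V_i$, define
\[
\pi^h(v)=\Pr_{\rho_i\sim\delta_i}\big[s_i(a_{-i}^1,\dots,a_{-i}^{\ell-1})=1\text{ when }v_i^\ell=v\ \big|\ \rho_i\text{ agrees with }h\big].
\]
If the condition has probability zero, set $\pi^h(v)=1/2$.
This is well defined because the table at stage $\ell$ depends only on $e^1,\dots,e^{\ell-1}$ and $v_i^\ell$.
Each $\pi^h(v)$ is a ratio of sums of sequence-form coordinates of $\delta_i$.
There are at most $N$ histories, so all profiles $\pi^h$ can be computed and tested in polynomial time.

Let $t_i$ be the probability, under $\rho_{-i}\sim\delta_{-i}$ and given $e$, of the realized policy $s_{-i}$.
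It is a function of $(e,s_{-i})$ alone.
Define
\[
\Lambda_i=\log(m_i/t_i).
\]
This is a function of the terminal node, and it is finite almost surely under both $d$ and $\mu$.

We record one observation.
Fix $e$ and $\rho_i$, and draw $\rho_{-i}\sim\delta_{-i}$.
The bits already shown to player $i$ determine both the position of the next bit and the player's prediction for it.
By the chain rule, $t_i$ is the product of the true conditional probabilities of the bits, in the order shown.
Conditioning on the first $\ell-1$ bits is the same as conditioning on $\rho_{-i}$ agreeing with $h^\ell$.
Hence, for $\ell\le S$,
\begin{equation}\label{eq:true}
\Pr\big[a_{-i}^\ell=1\ \big|\ a_{-i}^1,\dots,a_{-i}^{\ell-1}\big]=\pi^{h^\ell}(v_{-i}^\ell).
\end{equation}

\subsection{Forecasts in Equilibrium}

\begin{lemma}\label{lem:truth}
If $\delta$ is a $4^{-S}$-CCE of $G_S$, then $\E_d\Lambda_i\ge-4$ for $i=1,2$.
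\end{lemma}

\begin{proof}
For $p\in[0,1]$, the open interval of length $2/Q$ with left end $(1-2/Q)p$ contains a point $\hat p\in\cQ$.
It satisfies $\hat p\ge(1-2/Q)p$ and $1-\hat p\ge(1-2/Q)(1-p)$.

Consider the following \textbf{truthful} deviation of player $i$.
At stage $\ell$, each string $b$, together with the earlier edges and the player's own earlier tables, determines a history $h$.
The player writes the rounded values of $\pi^h(v')$, for $v'\in\Gamma(v_i^\ell)$, as its forecast at $b$.
In the scoring phase, it announces the rounded true conditional probabilities.
By~\eqref{eq:true} and the chain rule, this guarantees
\[
m_i\ge(1-2/Q)^Kt_i\ge t_i/2 .
\]

The opponent writes its tables without observing player $i$.
So the law of $(e,s_{-i})$, and with it $\E\log t_i$, is the same under the deviation as under $\delta$.
The deviation scores at least $\E_d\log t_i-\log2-1$ in expectation.
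The expected score under $\delta$ is at most $\E_d\log m_i+1$.
A deviation gains at most $1$ in units of score, so $\E_d\Lambda_i\ge-3-\log2$.
\end{proof}

\subsection{Forecasts Under Independent Play}

Let $\Lambda_i^0$ be the part of $\Lambda_i$ that comes from the first $S$ bits shown.
That is, $\Lambda_i^0$ sums, over these bits, the logarithm of the predicted probability divided by the true conditional probability.

\begin{lemma}\label{lem:exp}
If no $\pi^h$ is a $\gamma$-weak Nash equilibrium, then
\[
\E_\mu\exp\big((\Lambda_1+\Lambda_2)/8\big)\le\exp(-\kappa S).
\]
The same holds for $\Lambda_1^0+\Lambda_2^0$. Neither bound depends on the choice of the grid $\cQ$.
\end{lemma}

\begin{proof}
Throughout, $\rho_1\sim\delta_1$, $\rho_2\sim\delta_2$ and $e$ are independent.
Define the squared forecast errors and the scaled squared regrets
\[
\Delta_i^\ell=\big(p_i^\ell(v_{-i}^\ell)-\pi^{h^\ell}(v_{-i}^\ell)\big)^2,
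\qquad
R_i^\ell=\tfrac19\reg_{v_i^\ell}\big(a_i^\ell;\pi^{h^\ell}\big)^2 .
\]
Let $\Delta^\ell$ and $R^\ell$ be their averages over $i=1,2$.
All these variables lie in $[0,1]$.
Put
\begin{gather*}
W_i=\exp\Big(\tfrac12\Lambda_i+\tfrac12\sum_\ell\Delta_i^\ell\Big)\quad(i=1,2),\\
W_3=\exp\Big(\sum_\ell\big(\tfrac1{12}R^\ell-\Delta^\ell\big)\Big),\qquad
W_4=\exp\Big(-\tfrac1{12}\sum_\ell R^\ell\Big).
\end{gather*}
Then $W_1W_2W_3W_4=\exp((\Lambda_1+\Lambda_2)/2)$.
We bound the four expectations, using a different conditioning in each step.

\emph{Step 1: forecast errors cost likelihood.}
This is the usual Hellinger argument; see, e.g.,~\citep{bc}.
Fix $e$ and $\rho_i$, and reveal the bits of $s_{-i}$ in the order shown.
A bit with true conditional probability $\pi$ and prediction $p$ contributes a factor to $\exp(\Lambda_i/2)$.
The conditional mean of this factor is
\[
\sqrt{p\pi}+\sqrt{(1-p)(1-\pi)}\le\exp\big(-(p-\pi)^2/2\big)\le1 .
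\]
By~\eqref{eq:true}, for the $\ell$-th bit with $\ell\le S$ we have $(p-\pi)^2=\Delta_i^\ell$.
This number is determined before that bit is revealed.
Iterating gives $\E W_i\le1$.
The same argument applies if we stop after $S$ bits, that is, with $\Lambda_i^0$ in place of $\Lambda_i$.

\emph{Step 2: regret requires forecast errors.}
Condition on $\mathcal F=(\rho_1,\rho_2,e^1,\dots,e^{\ell-1})$, which determines $h^\ell$ and all earlier terms of $W_3$.
Given also $v_i^\ell=v$, the forecast $p=p_i^\ell$ and the bit $a_i^\ell=\br_v(p)$ are fixed, while $v_{-i}^\ell$ is uniform on $\Gamma(v)$.
Write $\pi=\pi^{h^\ell}$.
Replacing $p$ by $\pi$ changes the payoff of either bit by at most $\sum_{v'}|p(v')-\pi(v')|$.
By Cauchy--Schwarz and $|\Gamma(v)|\le3$,
\[
R_i^\ell\le\frac49\Big(\sum_{v'\in\Gamma(v)}|p(v')-\pi(v')|\Big)^2\le\frac4{|\Gamma(v)|}\sum_{v'\in\Gamma(v)}\big(p(v')-\pi(v')\big)^2 .
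\]
Thus $\E[R^\ell\mid\mathcal F]\le4\,\E[\Delta^\ell\mid\mathcal F]$.
For $R,\Delta\in[0,1]$, convexity gives
\[
\exp(R/12-\Delta)\le\tfrac12\exp(R/6)+\tfrac12\exp(-2\Delta)\le1+0.1R-0.4\Delta .
\]
So each factor of $W_3$ has conditional mean at most $1$, and $\E W_3\le1$.

\emph{Step 3: every round has regret.}
Now condition only on $h^\ell=h$, which determines all earlier terms of $W_4$.
By independence, each $\rho_i$ is distributed as $\delta_i$ conditioned on agreeing with $h$, and $e^\ell$ is an independent uniform edge.
Hence, given $e^\ell$, the bit $a_i^\ell$ equals $1$ with probability $\pi^h(v_i^\ell)$.
More than $\gamma|V|$ vertices have expected regret above $\gamma$ under $\pi^h$, and $2|E|\le3|V|$.
By Jensen's inequality,
\[
\E[R^\ell\mid h^\ell=h]=\sum_{v\in V}\frac{|\Gamma(v)|}{2|E|}\cdot\frac19\,\E_{a\sim\pi^h(v)}\big[\reg_v(a;\pi^h)^2\big]\ge\frac{\gamma^3}{27}.
\]
Since $\exp(-R/12)\le1-R/13$ on $[0,1]$, we obtain $\E W_4\le\exp(-\gamma^3S/351)$.

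Finally, H\"older's inequality gives
\[
\E\,(W_1W_2W_3W_4)^{1/4}\le\prod_{j=1}^4(\E W_j)^{1/4}\le\exp(-\gamma^3S/1404)\le\exp(-\kappa S).\qedhere
\]
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta$ be a $4^{-S}$-CCE, and suppose that no $\pi^h$ is a $\gamma$-weak Nash equilibrium.
Apply~\eqref{eq:dv} on the terminal nodes with $f=(\Lambda_1+\Lambda_2)/8$.
Lemmas~\ref{lem:truth} and~\ref{lem:exp} give
\[
-1\le\E_df\le\IZ(\delta)-\kappa S .
\]
So if $\IZ(\delta)<\kappa S-1$, testing all the $\pi^h$ finds a solution.

The players in $G_S$ remember all their observations and moves, so the game has perfect recall.
Along any play, each player chooses at most $4K$ numbers from $\cQ$.
Every internal node has at least two children.
Therefore
\[
|E|^S\le N\le2\,|E|^SQ^{8K},
\]
and $G_S$ can be built in time polynomial in $N$ and the size of the polymatrix game.

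For (a), take $S=\lfloor\log_4(1/\epsilon)\rfloor$.
This is a constant, so the reduction is polynomial.
We have $\epsilon\le4^{-S}$, and $\frac\kappa2\log(1/\epsilon)<\kappa S-1$ for small $\epsilon$.

For (b), take $S=\lfloor\log_2\log|E|\rfloor$, and solve instances of bounded size directly.
Then $2^S\le\log|E|\le\log N$, so $(\log N)^{-2}\le4^{-S}$.
Also $\log N=O(S2^S)$.
This gives $N\le|E|^{O(\log\log|E|)}$.
For large $|E|$ it also gives $\log\log N\le S$, and so $\frac\kappa2\log\log N<\kappa S-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We remove the tables from $G_S$ and add a rival forecaster.
Let $Q=4S$.
In round $\ell$, chance draws $e^\ell$.
Player $i\in\{1,2\}$ observes $h^\ell$ and $v_i^\ell$, and privately chooses $p_i^\ell\in\cQ^{\Gamma(v_i^\ell)}$.
This determines $a_i^\ell=\br_{v_i^\ell}(p_i^\ell)$.
Player~3 observes $h^\ell$ and $e^\ell$, and privately predicts each of the two bits by a number in $\cQ$.
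The edge and the bits then become public.

For $i\in\{1,2\}$, let $m_i$ be the product of the probabilities that player $i$ gave to the $S$ bits of player $3-i$.
Let $m_i'$ be the product that player~3 gave to the same bits.
Player $i$ scores $\log m_i-\log m_i'$, with each logarithm rounded to within $1$.
Player~3 receives the negative of the sum of these scores.
We rescale to $[0,1]$, which does not change the exact CCEs.
The game has $N\le2(|E|Q^8)^S$ nodes.

Let $\delta$ be an exact CCE, and put $b=\I(\delta)$.
The mutual information between any two players is at most $b$.
A pure strategy of player 1 or 2 amounts to a rule for writing the tables of Section~\ref{sec:game}.
So $\pi^h$ and $\Lambda_i^0$ are defined as in Appendix~\ref{app:lower}.
Here $\Lambda_i^0=\log(m_i/t_i^0)$, where $t_i^0$ is the product of the probabilities that the profiles $\pi^{h^\ell}$ give to the bits of player $3-i$.
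Suppose that no $\pi^h$ is a $\gamma$-weak Nash equilibrium.
Let each player in turn deviate to the rounded forecasts $\pi^h$.
As in Lemma~\ref{lem:truth}, the deviator's product is then at least $t_i^0/2$.

First, let player $i\in\{1,2\}$ deviate.
If the other two players were independent, then~\eqref{eq:true} would give $\E[m_i'/t_i^0]\le1$, one bit at a time.
By~\eqref{eq:dv}, their actual joint strategy gives $\E\log(m_i'/t_i^0)\le b$.
So the deviation scores at least $-b-3$.

Next, let player~3 deviate. This does not affect the history.
By~\eqref{eq:dv} and Lemma~\ref{lem:exp}, the deviation scores at least
\[
-\E_\delta[\Lambda_1^0+\Lambda_2^0]-6\ge8(\kappa S-b)-6 .
\]
The three expected scores under $\delta$ sum to zero, and no deviation gains.
Hence $8\kappa S-10b-12\le0$.
It follows that every exact CCE with $b<(8\kappa S-12)/10$ yields a $\gamma$-weak Nash equilibrium.

Fix $a'>0$ and take $S=\lceil|E|^{a'}\rceil$.
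Then $\log N=O(S\log S)$, so $\log N/\log\log N=O(S)$.
The assumed algorithm gives $b=o(S)$.
It therefore solves the polymatrix problem in time $\exp(O(|E|^{a'}\log|E|))$, up to a factor polynomial in the input length.
Since $a'$ is arbitrary, Assumption~\ref{pcp} gives the theorem.\qed

\end{document}
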